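# A Linear Law for Hiding Change Times with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—An eavesdropper on the sensors of a smart building may learn when the occupancy changes. This paper asks how well the change time can be hidden by additive noise of a given average power, when the noise is independent of the change time but otherwise arbitrary. The system is linear and stable, has nonzero steady-state gain, and is driven by a unit step at a uniformly distributed time. Let $\rho$ be the noise power divided by the squared gain. It is shown that, over long horizons, the largest conditional entropy of the change time is $\kappa\rho$, up to an additive constant that depends only on the system. The slope $\kappa$ is universal and satisfies $2\pi\le\kappa\le36$; its exact value is left open. The upper bound holds at every horizon. It rests on a linear-time attack that needs no knowledge of the noise and finds the exact change time with a probability bounded below uniformly in the horizon. For Gaussian noise the optimal slope is exactly $\pi^2/2$, so Gaussian noise is strictly suboptimal for large $\rho$.

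## I. Introduction

The measurements that are used to control a building also record the habits of its residents. A person who comes home acts as a step input to the indoor climate, and the time of that step is private. Alisic, Molinari, Paré and Sandberg [1] proposed to mask it with white Gaussian noise, and gave a lower bound on the variance of estimators of the change time. They extended the bound to several inputs and outputs in [2]. Since noise degrades control, both papers stress that the defender should use little of it. Neither determines how much privacy a given noise power can buy.

Noise design has been studied for other secrets. In [3] the noise minimizes Fisher information, and in [4] it minimizes the probability of guessing a scalar. For Gaussian state trajectories, colored Gaussian noise minimizes the leaked information [5]. Abrupt changes are treated in [6], where control policies are chosen to delay online detection.

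Differential privacy offers the closest techniques. Running counts are protected by noise placed on a hierarchy of intervals [7], or by Gaussian noise with square-root spectral shaping [8], [9]. The required power grows with the horizon. Tight lower bounds were recently obtained in [10] and [11] through multiscale attacks that locate a step in correlated noise. The attack in [10] descends a tree at random, following [12]. For those lower bounds, the success probability may be allowed to decay with the horizon.

In this paper, the power is fixed and the horizon is arbitrary. We optimize over all noise distributions that are independent of the change time, and measure privacy by conditional entropy. For stable systems with nonzero steady-state gain, the long-horizon optimum is linear in the power, with a universal slope. White Gaussian noise achieves at most logarithmic growth. Our attack is also a random tree descent. Its new ingredient is a truncated weight, computed from the leaves upward, which removes all dependence on the depth of the tree. A second argument, which nests one noise inside another, makes the upper and lower slopes coincide. We are not aware of an earlier bound of this kind that is uniform in both the horizon and the noise distribution.

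Section II gives a motivating example and Section III formulates the problem. Section IV presents the results, Section V returns to the example, and Section VI concludes. The theorems are proved in the Appendix.

## II. Motivating Example

### A. Attack Model

Let the temperature deviation in an apartment obey
$$x_{k+1}=ax_k+bu_k,\qquad y_k=x_k+e_k,\qquad 0\le a<1,\quad b\neq0. \tag{1}$$
The occupancy $u_k$ switches from 0 to 1 at a time $k^*$ that is uniform over $N$ samples. The temperature eventually changes by $\Delta=b/(1-a)$. The adversary knows the model and the distribution of the noise $e$, and reads all $N$ measurements.

### B. A Privacy Leak

Suppose that the defender simulates a second arrival, a *decoy*, at an independent uniform time. The noise is the response to the decoy minus its mean, and its power is at most $\Delta^2/6$. The adversary sees two arrivals and cannot tell which is real, so every estimator has a mean squared error of order $N^2$. Nevertheless, picking one of the two gives the exact change time with probability at least $1/2$. A large variance therefore does not exclude a serious leak.

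### C. Defender Model

With $d$ independent decoys, a power of $d\Delta^2/6$ gives only $d+1$ candidates. The defender can do better by giving the decoys their own decoys. Divide the horizon into many cells, and place one more decoy in each cell. This costs at most another $\Delta^2/6$, and typically each of the two candidates acquires a companion. Repeating on $d$ scales gives $2^d$ candidates for the power $d\Delta^2/6$. It is not evident that this is the best possible growth, or even that bounded power implies bounded privacy.

## III. Problem Formulation

Write $[N]=\{0,\dots,N-1\}$ and consider
$$M:\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+e_k, \tag{2}$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $x_0=0$ and $u_k=\mathbf 1\{k\ge k^*\}$. The system is *stable*, meaning that the spectral radius of $A$ is less than one. The adversary observes $Y=(y_k)_{k\in[N]}$. Unless stated otherwise, $k^*$ is uniform on $[N]$. With
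$$s_t(k)=\mathbf 1\{k>t\},\qquad (Gv)_k=\sum_{l\ge0}CA^lB\,v_{k-l},$$
we have $Y=Gs_{k^*}+e$ on $[N]$.

A noise $e$ is *admissible* if it is independent of $k^*$ and
$$\frac1N\sum_{k\in[N]}\mathbb E\|e_k\|^2\le\sigma^2 .$$
It may be non-Gaussian, nonstationary, and dependent across time and sensors. Define the steady-state gain and, when it is nonzero, the noise to signal ratio by
$$\Delta=C(I-A)^{-1}B,\qquad \rho=\sigma^2/\|\Delta\|^2 .$$
Privacy is measured by the conditional entropy $H(k^*|Y)$, in nats.

**Problem 1.** How large is $\mathcal H_N(\sigma^2,M)=\sup H(k^*|Y)$, where the supremum is taken over all admissible noises?

**Remark 1.** Independence of $k^*$ is assumed in [1], [2] as well. It is essential, since noise that depends on $k^*$ could cancel the response. Independent noise can be drawn in advance, so causality imposes no further restriction.

## IV. Main Results

Below, $c_M$ denotes a finite constant that depends only on $(A,B,C)$.

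**Theorem 1.** *There is a universal constant $\kappa\in[2\pi,36]$ such that, for every stable $M$ with $\Delta\ne0$ and every $\sigma>0$,*
$$\kappa\rho\;\le\;\liminf_{N\to\infty}\mathcal H_N(\sigma^2,M)\;\le\;\sup_N\mathcal H_N(\sigma^2,M)\;\le\;\kappa\rho+c_M. \tag{3}$$
*If $k^*$ has an arbitrary distribution on $[N]$, and $e$ is independent of $k^*$ with $\mathbb E\|e_k\|^2\le\sigma^2$ for every $k$, then*
$$H(k^*|Y)\le\kappa\rho+\log(1+\rho)+c_M. \tag{4}$$

*Proof:* See the Appendix. ∎

Of the $\log N$ nats in a uniform change time, all but a bounded number leak, whatever noise is used. The adversary can exploit this without knowing the defense.

**Theorem 2.** *Let $M$ be stable with $\Delta\neq0$.*

*(i) There is a randomized estimator $\psi(Y,M)$, which uses $O(N)$ arithmetic operations for fixed $M$ and no information about the noise, such that for every $N$, $\sigma$ and admissible noise,*
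$$\mathbb P(\psi=k^*)\ge \mathrm e^{-36\rho-c_M}.$$

*(ii) For every $\sigma>0$ and all sufficiently large $N$, there is an admissible noise under which every estimator satisfies $\mathbb P(\psi=k^*)\le2^{2-6\rho}$.*

*Proof:* See the Appendix. ∎

The noise in (ii) is the one from Section II-C, whose exponential growth is thus optimal up to the constant in the exponent. The upper bound on privacy extends to a sequence of arrivals and departures.

**Corollary 1.** *Let $M$ be stable with $\Delta\ne0$. Suppose that $r$ unit steps of known signs occur in known disjoint time intervals, at times $k_1^*<\dots<k_r^*$ with any joint distribution. If $e$ is independent of these times and $\mathbb E\|e_k\|^2\le\sigma^2$ for all $k$, then*
$$H(k_1^*,\dots,k_r^*|Y)\le r\,\big(\kappa\rho+\log(1+\rho)+c_M\big).$$

*Proof:* Apply the chain rule in time order. Given the earlier steps, their response can be subtracted from the measurements in the current interval. Later steps do not affect these measurements, so (4) bounds each term. ∎

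### A. Signal to Noise Ratio

Let $\mathcal H_N^{\rm G}$ denote the supremum in Problem 1 over jointly Gaussian admissible noises.

**Theorem 3.** *For every stable $M$ with $\Delta\neq0$ and every $\sigma>0$,*
$$\frac{\pi^2}2\rho-c_M\le\liminf_{N\to\infty}\mathcal H^{\rm G}_N\le\sup_N\mathcal H^{\rm G}_N\le\frac{\pi^2}2\rho+\log(1+\rho)+c_M .$$
*If the noise is Gaussian and i.i.d. in time, then $H(k^*|Y)\le\log(1+\rho)+c_M$.*

*Proof:* See the Appendix. ∎

To reach $h$ nats, white Gaussian noise needs a power that is exponential in $h$. Over long horizons, colored noise needs only a linear power. Still, as $h\to\infty$, the best Gaussian noise needs $2\kappa/\pi^2\ge4/\pi$ times the power of the best noise. This contrasts with the setting of [5].

The mean squared error does not reflect these limits, since any positive power makes it unbounded.

**Proposition 1.** *Let $M$ be stable, and let $\gamma>0$ be the $\ell_2$-gain of $G$. There is an admissible noise under which every estimator satisfies*
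$$\mathbb E(\psi-k^*)^2\ge\min\{1,6\sigma^2/\gamma^2\}\,(N^2-1)/24 .$$

*Proof:* Let $t$ be uniform on $[N]$ and independent of $k^*$. Then
$$\mathbb E\|s_t-\mathbb Es_t\|^2=\sum_{k\in[N]}\frac kN\Big(1-\frac kN\Big)\le \frac N6. \tag{5}$$
Use $e=G(s_t-\mathbb Es_t)$ with probability $\min\{1,6\sigma^2/\gamma^2\}$, and $e=0$ otherwise. In the first case, $Y$ is a function of the unordered pair $\{k^*,t\}$. Given this pair, $k^*$ has variance $(k^*-t)^2/4$, whose mean is $(N^2-1)/24$. ∎

### B. System Dynamics and Sampling

Under white noise, the poles and the sampling period strongly influence the bound in [1]. In (3), for a fixed $\Delta$, they affect only the additive constant. Zero-order hold sampling preserves $\Delta$, so the sampling period does not change the slope. The lower bounds are obtained with noise of the form $e=Gw$, which the defender generates by simulating the model with a fictitious input.

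### C. Sensor Design

When several sensors share a noise budget, the leading term in (3) depends on them only through $\|\Delta\|$. The defender should therefore choose the exposed rows of $C$ to make $C(I-A)^{-1}B$ small. If this vector vanishes, the situation is reversed, and the leak can be kept bounded.

**Proposition 2.** *Let $M$ be stable with $\Delta=0$, and put $E=\sum_k\|(Gs_0)_k\|^2<\infty$. Then $\mathcal H_N(\sigma^2,M)\ge\log N-\log(1+E/\sigma^2)$.*

*Proof:* The case $E=0$ is trivial. Let $\xi=(\xi_t)_{t\in[N]}$ be i.i.d. Poisson($\lambda$) and independent of $k^*$, and let $\delta_t$ be the $t$-th unit vector. The law of $\delta_t+\xi$ has density $x\mapsto x_t/\lambda$ with respect to the law of $\xi$. Mutual information is at most the average relative entropy to any fixed law [13]. Hence, for any distribution of $k^*$,
$$I(k^*;\delta_{k^*}+\xi)\le\mathbb E\log\frac{\xi_0+1}{\lambda}\le\log\Big(1+\frac1\lambda\Big). \tag{6}$$
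For $\lambda=\sigma^2/E$, the noise $e=\sum_t(\xi_t-\lambda)Gs_t$ is admissible, and $Y$ is a function of $\delta_{k^*}+\xi$. ∎

## V. Example Revisited

For the apartment (1), the filter in Lemma 4 of the Appendix is $(y_k-ay_{k-1})/b$, followed by a moving average of even length $\ell\ge4\sqrt a/(1-a)$. The constant in (3) is then $5+\log(\ell+1)$. For $a=0.9$ we may take $\ell=38$, so no admissible noise provides more than $\kappa\rho+9$ nats at any horizon. Table I compares the designs.

**Table I.** Privacy over long horizons, as $\rho\to\infty$.

| Noise | $H(k^*\mid Y)$ |
|---|---|
| White Gaussian | at most $\log\rho+O(1)$ |
| Best Gaussian | $(\pi^2/2)\rho+O(\log\rho)$ |
| Best admissible | $\kappa\rho+O(1)$, with $2\pi\le\kappa\le36$ |

At $\sigma=|\Delta|$, the budget covers five levels of decoys. By the proof of Theorem 2(ii), the probability of an exact guess can then be held below any number greater than $1/32$. This construction needs widely separated scales, and hence a very long horizon. It should be read as a limit of performance. The upper bounds on privacy hold for every $N$.

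## VI. Conclusions

For a stable linear system with nonzero steady-state gain, the best independent additive noise hides $\kappa\rho+O(1)$ nats of a uniform change time over long horizons. The slope is the same for all such systems, and Gaussian noise does not attain it. A single linear-time attack shows that no noise of bounded power drives the probability of exact recovery to zero.

We have located $\kappa$ only within $[2\pi,36]$. Its exact value remains open, as does the optimal trade-off when $\log N$ is comparable to $\rho$.

## Appendix: Proofs of Theorems 1–3

Write $\theta=k^*$ and $x_\pm=\max\{\pm x,0\}$. We first study the *ideal sensor* $z=s_\theta+w$, observed on $[N]$. The scalar noise $w$ is independent of $\theta$ and is set to zero outside $[N]$. Its *power* is $\mathbb E\|w\|^2/N$, and its *equivocation* is $h(w)=H(\theta|s_\theta+w)$ for uniform $\theta$. Centering $w$ preserves $h(w)$ and does not increase the power. We use the standard bound [13]
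$$H(\theta|z)\le\mathbb E[-\log q(\theta|z)], \tag{7}$$
which holds for every conditional probability mass function $q$.

### A. An Attack on the Ideal Sensor

**Lemma 1.** *There are distributions $q_U(\cdot|z)$, indexed by a random seed $U$ and computable in $O(N)$ operations, such that for every $w\in\mathbb R^N$,*
$$\frac1N\sum_{\theta\in[N]}\mathbb E_U\big[-\log q_U(\theta|s_\theta+w)\big]\le17+36\,\frac{\|w\|^2}N .$$

*Proof:* **Construction.** Set $z_k=0$ for $k<0$ and $z_k=1$ for $k\ge N$, so that $z=s_\theta+w$ on $\mathbb Z$. Choose $J$ with $N\le2^J<2N$, and let $U$ be uniform on $[2^J]$. Repeated bisection of the integer interval $R=[-U,-U+2^{J+1})\supset[N]$ gives a binary tree. Below, $I$ and $K$ range over its nodes other than $R$.

For $I=[t,t+\ell)$, put $3I=[t-\ell,t+2\ell)$ and
$$D_I(z)=\frac1\ell\sum_{k\in I}(z_{k+\ell}-z_{k-\ell}).$$
Then $D_I(s_\theta)=1$ if $\theta\in I$, and $D_I(s_\theta)=0$ if $\theta\notin3I$.

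Let $\varphi(x)=\min\{1,\,0.1+1.2x_+^2\}$. Define $Z_I(z)=1$ for singletons, and otherwise
$$Z_I(z)=\varphi(D_I(z))\,\min\{1,Z_{I'}(z)+Z_{I''}(z)\}, \tag{8}$$
where $I',I''$ are the children of $I$. Start at $R$, and move repeatedly to a child with probability proportional to its weight $Z$. Let $q_U(t|z)$ be the probability of ending at $\{t\}$. With prefix sums, all weights are computed in $O(N)$ operations.

We will need
$$-\log\varphi(x)\le4.5\,(1-x)_+^2. \tag{9}$$
This is clear for $x\le0$ and for $x\ge1$. On $[0,1]$, the function $\chi(x)=\log(0.1+1.2x^2)+4.5(1-x)^2$ satisfies $\chi''\ge6$, $\chi(0.7)>0.03$ and $|\chi'(0.7)|<0.26$. Thus $\chi\ge0.03-0.26^2/12>0$, which proves (9).

**The path to $\theta$.** Let $\{\theta\}=I_0\subset\dots\subset I_J$ be the nodes that contain $\theta$, and let $K_j$ be the sibling of $I_j$. Put $T_j=Z_{I_j}(z)+Z_{K_j}(z)$. Then
$$-\log q_U(\theta|z)=\sum_{j=0}^J\log\big(T_j/Z_{I_j}(z)\big).$$
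Since all weights are at most one,
$$\log T_j\le\log\min\{1,T_j\}+Z_{K_j}(z).$$
For $j<J$, (8) gives $\min\{1,T_j\}=Z_{I_{j+1}}(z)/\varphi(D_{I_{j+1}}(z))$. For $j=J$, we bound the minimum by one. The terms $\log Z_{I_j}$ telescope, and $Z_{I_0}=1$. Since $D_{I_j}(z)=1+D_{I_j}(w)$, (9) yields
$$-\log q_U(\theta|z)\le4.5\sum_{j=1}^J(D_{I_j}(w))_-^2+\sum_{j=0}^JZ_{K_j}(z). \tag{10}$$

**The siblings.** By (8), $Z_K\le Z_{K'}+Z_{K''}$. Use this to split the disjoint intervals $K_j$, stopping as soon as a piece $K$ is a singleton or satisfies $\theta\notin3K$. At most two final pieces have $\theta\in3K$, namely $\{\theta-1\}$ and $\{\theta+1\}$.

Every other final piece satisfies $\theta\in3\hat K\setminus3K$, where $\hat K$ is its parent. Indeed, $\hat K$ either contains $\theta$ or was split. For such a piece, $D_I(s_\theta)=0$ at every node $I\subseteq K$, so $Z_K(z)=Z_K(w)$. Since $|3\hat K\setminus3K|=3|K|$,
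$$\frac1N\sum_{\theta\in[N]}\sum_{j=0}^JZ_{K_j}(z)\le2+\frac{3S}N,\qquad S=\sum_K|K|\,Z_K(w). \tag{11}$$

The singletons contribute $|R|<4N$ to $S$. For the other nodes, (8) gives
$$Z_K(w)\le1.2\,(D_K(w))_+^2+0.1\,\big(Z_{K'}(w)+Z_{K''}(w)\big).$$
Therefore $S\le4N+1.2\sum_K|K|(D_K(w))_+^2+0.2S$, that is,
$$S\le5N+1.5\sum_K|K|(D_K(w))_+^2.$$
Averaging (10) over $\theta$ and inserting (11), we obtain
$$\frac1N\sum_{\theta\in[N]}-\log q_U(\theta|s_\theta+w)\le17+\frac{4.5}N\sum_K|K|\,D_K(w)^2. \tag{12}$$

**Summing over scales.** Let
$$\alpha_\ell(\omega)=\Big|\frac1\ell\sum_{k\in[\ell]}\mathrm e^{ik\omega}\Big|^2,\qquad\text{so that}\qquad\alpha_{2\ell}(\omega)=\alpha_\ell(\omega)\cos^2(\ell\omega/2). \tag{13}$$
A given interval of length $\ell=2^j\le2^J$ is a node with probability at most $1/\ell$. By Parseval's identity,
$$\mathbb E_U\sum_{|K|=\ell}|K|\,D_K(w)^2\le\frac1{2\pi}\int_{-\pi}^{\pi}4\sin^2(\ell\omega)\,\alpha_\ell(\omega)\,|\hat w(\omega)|^2\,\mathrm d\omega .$$
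By (13), $\alpha_{4\ell}\le\alpha_\ell\cos^2(\ell\omega)$, so $\sin^2(\ell\omega)\alpha_\ell\le\alpha_\ell-\alpha_{4\ell}$. The sum of these differences over $\ell=1,2,4,\dots$ is at most 2. Hence $\mathbb E_U\sum_K|K|D_K(w)^2\le8\|w\|^2$, and (12) completes the proof. ∎

### B. The Constant $\kappa$

Let $F(P)$ be the supremum of $h(w)$ over all $N$ and all noises of power at most $P$. Then $F(0)=0$, and Lemma 1 with (7) gives $F(P)\le17+36P$.

To *tile* with $w$ means to place independent copies of $w$ on consecutive blocks. On a horizon that is a multiple of $N$, tiling preserves the power. It does not decrease the equivocation, as is seen by revealing the block that contains $\theta$. Any two noises can thus be placed on a common horizon and mixed by a coin flip. Revealing the coin shows that $F$ is concave. Consequently,
$$\kappa:=\lim_{P\to\infty}\frac{F(P)}P\ \text{ exists},\qquad\kappa\le36,\qquad F(P)\ge\kappa P. \tag{14}$$

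**Lemma 2.** *Let $\theta$ have any distribution $(p_i)$ on $[N]$. Let $(w,\xi)\in\mathbb R^N\times\mathbb Z_{\ge0}^N$ be independent of $\theta$ and have finite second moments. Put*
$$V=\sum_ip_i\max_{0\le t\le1}\mathrm{Var}\big(w_i+\mathrm{Bin}(\xi_i,t)\big),$$
*where the binomial variable is drawn conditionally on $(w,\xi)$. Then*
$$\eta:=H(\theta\,|\,s_\theta+w,\ \delta_\theta+\xi)\le\kappa V .$$

*Proof:* Both sides are continuous in $(p_i)$, so assume that the $p_i$ are rational. Let $v$ be any noise of power at most $P$ on a horizon $N_2$. Choose $N'$ such that every $p_iN'$ is a multiple of $N_2$, and divide $[N']$ into consecutive cells of lengths $p_iN'$. If $\theta'$ is uniform on $[N']$, then the index $\theta$ of its cell has distribution $(p_i)$.

Place $\xi_i$ independent uniform decoys in cell $i$, and set
$$w'_k=w_i+\#\{\text{decoys of cell $i$ that are smaller than }k\},\qquad k\text{ in cell }i. \tag{15}$$
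This noise is independent of $\theta'$, and its average variance is at most $V$.

Call the decoys together with $\theta'$ the *points*. For $k$ in cell $i$,
$$s_{\theta'}(k)+w'_k=(s_\theta+w)_i+\#\{\text{points of cell $i$ that are smaller than }k\}.$$
Given $(\theta,w,\xi)$, cell $i$ contains $(\delta_\theta+\xi)_i$ independent uniform points. Therefore
$$\theta\;\to\;(s_\theta+w,\ \delta_\theta+\xi)\;\to\;s_{\theta'}+w'$$
is a Markov chain, and
$$H(\theta|s_{\theta'}+w')\ge\eta. \tag{16}$$

Let $v'$ be an independent tiling of $[N']$ with $v$, and put $z=s_{\theta'}+w'+v'$. Then
$$H(\theta'|z)=H(\theta|z)+H(\theta'|\theta,z)\ge\eta+h(v).$$
For the first term, reveal $v'$ and use (16). For the second, reveal $w'$ and the block of the tiling that contains $\theta'$.

After centering, $w'+v'$ has power at most $V+P$. Hence $F(P+V)\ge F(P)+\eta$ for all $P\ge0$. Iteration gives $F(jV)\ge j\eta$ for all integers $j\ge1$. The claim follows from (14), or from $F(0)=0$ if $V=0$. ∎

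**Lemma 3.** *We have $\kappa\ge2\pi$. Moreover, for any distribution $(p_i)$ of $\theta$ and any independent noise $w$ with finite second moments,*
$$H(\theta|s_\theta+w)\le\kappa\sum_ip_i\,\mathrm{Var}(w_i)+5. \tag{17}$$

*Proof:* In Lemma 2, let the $\xi_i$ be i.i.d. Poisson($\lambda$) and independent of $w$. Then $V=\sum_ip_i\mathrm{Var}(w_i)+\lambda$. The two observations are conditionally independent given $\theta$, so (6) gives
$$H(\theta|s_\theta+w)-\eta=I(\theta;\delta_\theta+\xi\,|\,s_\theta+w)\le\log(1+1/\lambda). \tag{18}$$
Take $\lambda=1/36$. Since $\kappa\lambda+\log37<5$, this proves (17).

For the lower bound, relabel the samples as $-Q,\dots,Q$, so that $N=2Q+1$, and let $\theta$ be uniform. Draw one decoy $\tau$ with probabilities $\mu(t)\propto t^{-2}$ on $1\le|t|\le Q$. Apply Lemma 2 with $w=s_\tau$, restricted to the horizon, and $\xi=\delta_\tau$.

The variable $w_i+\mathrm{Bin}(\xi_i,t)$ takes values in $\{0,1\}$ and lies between $\mathbf 1\{\tau<i\}$ and $\mathbf 1\{\tau\le i\}$. Its variance is therefore at most $\min\{\mathbb P(\tau\le i),\mathbb P(\tau\ge i)\}$. Summing over $i$ gives
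$$NV\le\mathbb E|\tau|+1.$$

The observations are equivalent to the unordered pair $\{\theta,\tau\}$. When $\theta\ne\tau$, the true value has posterior probability $\mu(\tau)/(\mu(\tau)+\mu(\theta))$. Hence
$$N\eta=2\,\mathbb E\sum_{t=1}^Q\log\Big(1+\frac{\tau^2}{t^2}\Big)-\log2\;\ge\;2\,\mathbb E\Big[\log\frac{\sinh\pi|\tau|}{\pi|\tau|}-\frac{\tau^2}Q\Big]-\log2,$$
by Euler's product $\prod_{t\ge1}(1+x^2/t^2)=\sinh(\pi x)/(\pi x)$. As $Q\to\infty$, both $\mathbb E\log|\tau|$ and $\mathbb E\tau^2/Q$ stay bounded, while $\mathbb E|\tau|\to\infty$. Thus $N\eta\ge2\pi\mathbb E|\tau|-O(1)$, and $\eta\le\kappa V$ gives $\kappa\ge2\pi$. ∎

### C. From the Ideal Sensor to $M$

From now on, $M$ is stable and $\Delta\neq0$. The projected measurement $\Delta^\top y_k/\|\Delta\|^2$ equals $g(k-\theta)$ plus a noise of power at most $\rho$. Here $g(k)=0$ for $k\le0$, and
$$g(k)=1-\Delta^\top CA^k(I-A)^{-1}B/\|\Delta\|^2,\qquad k\ge0.$$

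**Lemma 4.** *For every sufficiently large even $\ell$, there is a causal filter $f$ of length at most $L=n+\ell$ such that $|\hat f|\le1$, $\|f\|_1\le1+c_M/\ell$, and $(f*g)(k)$ equals $0$ for $k\le0$ and $1$ for $k\ge L$.*

*Proof:* Write $\det(I-\zeta A)/\det(I-A)=\sum_{j=0}^na_j\zeta^j$. Then $\sum_ja_j=1$, and the Cayley–Hamilton theorem gives $(a*g)(k)=1$ for $k\ge n$. Let $f$ be the convolution of $a$ with the moving average of length $\ell$. This gives the stated values of $f*g$. All but at most $2n$ of the nonzero coefficients of $f$ equal $1/\ell$, and $\|f\|_1\le1+2n\|a\|_1/\ell$.

The function $|\hat a|^2$ is smooth, even and periodic, and it equals one at zero. Hence $|\hat a(\omega)|^2\le1+c\sin^2(\omega/2)$ for some $c$. By (13), $\alpha_\ell\le\cos^2(\ell\omega/4)\le1-\frac14\sin^2(\ell\omega/2)$. Also $\alpha_\ell\sin^2(\omega/2)=\sin^2(\ell\omega/2)/\ell^2$. Therefore
$$|\hat f|^2=|\hat a|^2\alpha_\ell\le1-\Big(\frac14-\frac c{\ell^2}\Big)\sin^2(\ell\omega/2),$$
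which is at most one when $\ell^2\ge4c$. ∎

Apply $f$ to the projected measurements, with zero initial conditions. Since $|\hat f|\le1$, the filtered noise $\tilde e$ satisfies
$$\frac1N\sum_{k\in[N]}\mathbb E\tilde e_k^2\le\rho. \tag{19}$$
Condition on $r=\theta\bmod L$, and write $\theta=r+L\theta'$. The filtered samples at the times $r+Li\in[N]$ are
$$z_i=s_{\theta'}(i)+\tilde e_{r+Li}. \tag{20}$$
They form an ideal sensor. If $\theta$ is uniform, then so is $\theta'$ given $r$, and the power in (20), averaged over $r$, is at most $\rho$. Revealing $r$ reduces the conditional entropy by at most $\log L$.

For the opposite direction, put $(\nabla w)_k=w_k-w_{k-1}$.

**Lemma 5.** *There is a constant $c_0=c_0(M)$ with the following property. Suppose that a centered noise $w$ on $[N_0]$ satisfies*
$$\mathcal J(w):=\frac1{N_0}\mathbb E\big(\|w\|^2+c_0\|\nabla w\|^2\big)\le\rho .$$
*Then, for every $N\ge N_0$, there is an admissible noise for $M$ with $H(\theta|Y)\ge(1-N_0/N)\,h(w)$. It is Gaussian if $w$ is. Under this noise, the best probability of an exact guess exceeds that for the ideal sensor with noise $w$ by at most $N_0/N$.*

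*Proof:* The function $\|\hat G(\omega)\|^2$ is smooth, even and periodic, and it equals $\|\Delta\|^2$ at zero. It is therefore at most $\|\Delta\|^2(1+c_0|1-\mathrm e^{i\omega}|^2)$ for some $c_0$. By Parseval's identity, $\mathbb E\|Gw\|^2\le N_0\sigma^2$.

Let $\bar w$ be the tiling with $\lfloor N/N_0\rfloor$ copies of $w$, and take $e=G\bar w$. The copies are independent and centered, so $e$ is admissible. By causality, $Y$ is a function of $s_\theta+\bar w$ on $[N]$. With probability at least $1-N_0/N$, the time $\theta$ lies in a complete block. Revealing that block gives both claims. ∎

### D. Proof of Theorem 1

The bounds on $\kappa$ are in (14) and Lemma 3. Apply (17) to (20), and average over $r$. For any distribution $(p_k)$ of $\theta$, this gives
$$H(\theta|Y)\le\kappa\sum_kp_k\,\mathbb E\tilde e_k^2+5+\log L. \tag{21}$$
For uniform $\theta$, fix $\ell$ and use (19) to obtain the upper bound in (3).

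Under the hypothesis of (4), Minkowski's inequality gives $\mathbb E\tilde e_k^2\le(1+c_M/\ell)^2\rho$. Take the least $\ell\ge\rho$ allowed by Lemma 4. Then $\mathbb E\tilde e_k^2\le\rho+O(1)$ and $\log L\le\log(1+\rho)+O(1)$, with constants depending only on $M$. Now (21) gives (4).

For the lower bound, fix $P\ge\rho$. By (14), some noise $w$ of power at most $P$ has $h(w)\ge\kappa P-1$. Form $w'$ as in (15), with independent Poisson(1) counts and cells of a common length, and center it. Its power is at most $P+1$. By (16) and (18), $h(w')\ge\kappa P-2$.

Before centering, $\|\nabla w'\|\le\|\nabla w'\|_1\le2\|w\|_1+2\|\xi\|_1$. Thus $\mathbb E\|\nabla w'\|^2$ is bounded independently of the cell length, and centering does not increase it. For sufficiently long cells, $\mathcal J(w')\le P+2$.

Now use $w'$ with probability $\rho/(P+2)$, and zero noise otherwise. The resulting noise is centered, has $\mathcal J\le\rho$, and has equivocation at least $\rho(\kappa P-2)/(P+2)$. Apply Lemma 5, let $N\to\infty$, and then let $P\to\infty$. ∎

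### E. Proof of Theorem 2

(i) Fix $\ell$ in Lemma 4. The estimator filters the projected measurements and guesses $r$ uniformly from $[L]$. It then draws $\theta'$ from the distribution of Lemma 1 applied to (20), and outputs $r+L\theta'$. If the guessed class contains no samples, its output is arbitrary. The guess of $r$ is correct with probability $1/L$, independently of $(\theta,e)$. By Lemma 1, (19) and Jensen's inequality,
$$\mathbb P(\psi=\theta)\ge L^{-1}\exp\big(\mathbb E\log q_U(\theta'|z)\big)\ge L^{-1}\mathrm e^{-17-36\rho}.$$

(ii) Let $d=\lceil6\rho\rceil-1<6\rho$, and let $N_0=Q^d$ for a large integer $Q$. For $j=0,\dots,d$, divide $[N_0]$ into *level-$j$ cells* of length $Q^j$. Place one independent uniform decoy $\tau$ in every cell of every level $j\ge1$, and put
$$w=\sum_\tau(s_\tau-\mathbb Es_\tau).$$
By (5), the power is at most $d/6$. There are at most $dN_0/Q$ decoys, and each contributes at most one to $\mathbb E\|\nabla w\|^2$. Hence $\mathcal J(w)\le\rho$ for large $Q$.

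Put $S_d=\{\theta\}$. For $j=d,\dots,1$, obtain $S_{j-1}$ by adding to $S_j$ the decoys of the level-$j$ cells that meet $S_j$. Let $\mathcal E$ be the event that, for every $j$, the set $S_j$ meets $2^{d-j}$ distinct level-$j$ cells. Each new decoy falls in the same subcell as its companion with probability $1/Q$, so $\mathbb P(\mathcal E^c)\le2^d/Q$.

On $\mathcal E$, the cells that meet $S_0$ form a complete binary tree with $2^d$ leaves. Reveal $\mathcal E$, the set $S_0$, and the decoys of all other cells. This determines $s_\theta+w$. The compatible configurations of $\theta$ and the decoys are exactly the outcomes of a knockout tournament on this tree. Each cell receives one point from each of its two subcells, keeps one as its decoy, and passes the other upward. The final winner is $\theta$. All configurations are equally likely, so $\theta$ is conditionally uniform on $S_0$.

By Lemma 5, every estimator for $M$ succeeds with probability at most $2^{-d}+2^d/Q+N_0/N$. For large $Q$ and then large $N$, this is at most $2^{1-d}\le2^{2-6\rho}$. ∎

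### F. Proof of Theorem 3

**Upper bound.** Consider the ideal sensor with centered Gaussian noise $w$ of power $P$. Define the discrete Hilbert transform
$$(\mathcal Tw)_t=\frac1\pi\sum_k\frac{w_k}{k-t-1/2}.$$
Its Fourier multiplier has modulus one, so it is an isometry of $\ell_2(\mathbb Z)$. Thus the variances $v_t=\mathrm{Var}\,(\mathcal Tw)_t$ satisfy $\sum_{t\in[N]}v_t\le NP$.

The adversary can compute $X_t=(\mathcal T(z-s_t))_t$ for $t\in[N]$, and
$$X_t=(\mathcal Tw)_t-\frac1\pi\sum_{i=0}^{|t-\theta|-1}\frac1{i+1/2}\le(\mathcal Tw)_t-\frac1\pi\log(2|t-\theta|+1).$$
Let $\beta=\pi(1+\varepsilon)$ with $\varepsilon>0$, and take $q(t|z)\propto\exp(\beta X_t-\beta^2v_t/2)$ on $[N]$. Given $\theta$, we have $\mathbb EX_\theta=0$, and the normalizing sum has mean at most
$$\sum_{j\in\mathbb Z}(2|j|+1)^{-1-\varepsilon}\le1+1/\varepsilon .$$
By (7) and Jensen's inequality,
$$h(w)\le\frac{\pi^2}2(1+\varepsilon)^2P+\log(1+1/\varepsilon).$$
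Apply this to (20), whose noise is Gaussian, and average over $r$. Adding $\log L$ and choosing $\varepsilon=1/(1+\rho)$ proves the upper bound.

**Lower bound.** We use square-root shaping, as in [8], [9]. For $N_0\ge2$, let $\Lambda$ be the tridiagonal matrix of order $N_0-1$ with diagonal entries $2$ and adjacent entries $-1$. Its eigenvalues are $4\sin^2(\pi j/(2N_0))$ for $1\le j<N_0$. Hence
$$\nu:=\frac1{N_0}\operatorname{tr}\Lambda^{-1/2}=\frac1\pi\log N_0+O(1).$$
On the coordinates $1,\dots,N_0-1$, the covariance of $s_\theta$ has entries $\min(i,j)/N_0-ij/N_0^2$, so it equals $\Lambda^{-1}/N_0$.

On these coordinates, let $w$ be centered Gaussian with covariance $\Sigma=\Lambda^{-1/2}/\pi$, and put $w_0=0$. Its power is $\nu/\pi$, and $\mathbb E\|\nabla w\|^2=\operatorname{tr}(\Lambda\Sigma)\le2N_0/\pi$. Thus $\mathcal J(w)\le\pi^{-2}\log N_0+c$ for some $c=c(M)$. Bounding the mutual information by the average relative entropy to $\mathcal N(\mathbb Es_\theta,\Sigma)$ gives
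$$I(\theta;s_\theta+w)\le\frac1{2N_0}\operatorname{tr}(\Sigma^{-1}\Lambda^{-1})=\frac{\pi\nu}2=\frac12\log N_0+O(1).$$
Hence $h(w)\ge\frac12\log N_0-O(1)$. Take $N_0=\lfloor\mathrm e^{\pi^2(\rho-c)}\rfloor$ and apply Lemma 5. If this $N_0$ is less than 2, then $\rho$ is bounded in terms of $M$, and the claim holds after enlarging $c_M$.

**White noise.** After centering the noise, the projected measurements are $z_k=g(k-\theta)+w_k$, where the $w_k$ are i.i.d. Gaussian with variance at most $\rho$. Take $q(t|z)\propto\exp(-\|z-g(\cdot-t)\|^2/(4\rho))$, with the norm over $[N]$. By (7) and Jensen's inequality,
$$H(\theta|Y)\le\max_\theta\,\log\sum_{t\in[N]}\exp\Big(-\frac{\|g(\cdot-t)-g(\cdot-\theta)\|^2}{8\rho}\Big).$$
Since $g(j)\to1$, the squared norm is at least $\sum_{j=1}^{|t-\theta|}g(j)^2\ge(|t-\theta|-c)_+/4$ for some $c=c(M)$. The sum over $t$ is therefore $O(1+\rho)$, which proves the last claim. ∎
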